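# The Hierarchical Chinese Postman Problem with connected classes: four classes are hard, three are easy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Hierarchical Chinese Postman Problem, the edges of a graph form partially ordered classes, and one seeks a shortest closed walk through all edges that uses each class only after completing its predecessors. For connected classes, the problem was known to be NP-hard on an unbounded chain plus one incomparable class, and was conjectured to be polynomial-time solvable for any constant number of classes. We prove NP-hardness, even of approximation within some constant factor, for a chain of three connected classes plus one more. We solve the case of three connected classes in polynomial time. For connected classes and every fixed order that has width at most two or a least class, we show that the problem is NP-hard with unit weights or solvable in randomized polynomial time with polynomially bounded weights.

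## 1. Introduction

Road maintenance often requires some streets to be served before others. The following problem models such priorities [3].

**Problem 1.1** (Hierarchical Chinese Postman Problem, HCPP).

*Input:* An undirected graph $G=(V,E)$ with weights $\omega\colon E\to\mathbb N$, whose edges are partitioned into nonempty *classes* carrying a partial order $\prec$.

*Find:* A closed walk of minimum weight that contains all edges and in which every traversal of an edge comes after the first traversals of all edges in preceding classes.

We study HCPP(c), in which each class forms a connected subgraph. We write HCPP(c, $P$) when the order is a fixed finite order $P$.

For linear orders, HCPP(c) has polynomial-time algorithms [3, 9, 12]. The work closest to ours is by Afanasev, van Bevern, and Tsidulko [1]. They proved that HCPP(c) is NP-hard on a chain plus one incomparable class. The length of their chain grows linearly with the instance, which leaves two questions.

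(a) How many classes does hardness require? Van Bevern et al. [2] conjectured polynomial-time solvability for every constant number of classes. In [1], even the case of three classes is listed as open.

(b) Which orders cause hardness, and which nonlinear orders are tractable?

The related problem of finding Euler tours in temporal graphs is NP-complete with two time steps [13]. There, however, edges with the same availability need not form a connected subgraph.

**Our contributions.** In Section 3, we shorten the chain in the hardness theorem of [1] to three classes. We keep its unit weights and its running time lower bound, and we add hardness of approximation. Thus, the conjecture fails unless P = NP. We also identify four further hard orders.

In Section 4, we solve HCPP(c) with three classes and arbitrary weights in deterministic polynomial time. Hence, the answer to (a) is four.

In Section 5, we answer (b), for polynomially bounded weights and randomized algorithms, for all fixed orders that have width at most two or a least class. Such an order is hard if some component of its incomparability graph contains two comparable pairs, and it is tractable otherwise. Section 6 describes the one family of orders that we leave unclassified.

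## 2. Preliminaries

The input graph is simple and has $n$ vertices, $m$ edges, and maximum weight $\omega_{\max}$. We may assume that it is connected.

We treat an edge multiset $F$ as a multigraph on the set $V(F)$ of its end vertices and distinguish parallel copies. The sum of multisets is $\uplus$, and $\triangle$ is symmetric difference. A *trail* is a walk using no copy of an edge twice. An *Euler trail* uses each copy exactly once.

By $\operatorname{odd}(F)$, we denote the set of odd-degree vertices of $F$. We call $F$ a *$T$-join* if $\operatorname{odd}(F)=T$, and *balanced* if $\operatorname{odd}(F)=\emptyset$. We put $\langle u,v\rangle:=\{u\}\triangle\{v\}$, so the edges of a $u$-$v$-walk form a $\langle u,v\rangle$-join. We use three standard facts.

**(F1)** A $\langle u,v\rangle$-join contains a $u$-$v$-path. If the join is connected and touches $u$, then it has an Euler trail from $u$ to $v$.

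**(F2)** A multigraph contains a $T$-join if and only if each of its components contains an even number of vertices of $T$. One of minimum weight can be found in $O(n^3)$ time [4].

**(F3)** Let $x$ be a vertex and $U,U'$ be nonempty vertex sets in a connected multigraph. If no single edge separates $x$ from $U\cup U'$, then there are two edge-disjoint paths, one from $x$ to $U$ and one from $x$ to $U'$.

Paths may have no edges. Fact (F3) is the max-flow min-cut theorem with one unit of sink capacity for each of $U$ and $U'$.

An order *contains* another if it has it as an induced suborder. Its *width* is the maximum number of pairwise incomparable classes. Its *blocks* are the components of its incomparability graph. The blocks can be numbered so that all classes of a block precede all classes of later blocks. We need the following orders.

| Order | Classes | All relations |
|---|---|---|
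| $\mathbf{3+1}$ | $a,b,c,x$ | $a\prec b\prec c$ |
| $\mathbf{2+2}$ | $a,b,c,d$ | $a\prec b$, $c\prec d$ |
| $\mathbf N$ | $a,b,c,d$ | $a\prec b$, $c\prec d$, $a\prec d$ |
| $\mathbf{V+1}$ | $a,b,c,x$ | $a\prec b$, $a\prec c$ |
| $\mathbf{\Lambda+1}$ | $a,b,c,x$ | $a\prec c$, $b\prec c$ |

The order $\mathbf\Lambda^*$ arises from $\mathbf{\Lambda+1}$ by adding a class that precedes all others.

In our 3-SAT formulas, every clause has exactly three literal occurrences. Under the Exponential Time Hypothesis (ETH), satisfiability of formulas with $\mu$ clauses cannot be decided in $2^{o(\mu)}$ time [11]. Moreover, for some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma\mu$ clauses, even if each variable occurs five times [6].

## 3. NP-hardness for HCPP(c) with a constant number of classes

**Theorem 3.1.** Let $P$ be a fixed order. Even with unit weights, the following holds.

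(i) If $P$ contains $\mathbf{3+1}$, $\mathbf{2+2}$, $\mathbf N$, $\mathbf{V+1}$, or $\mathbf\Lambda^*$, then HCPP(c, $P$) is NP-hard.

(ii) If $P$ contains $\mathbf{3+1}$, then HCPP(c, $P$) is NP-hard to approximate within $1+\varepsilon$ for some $\varepsilon>0$, and it has no $2^{o(n+m)}$-time algorithm unless ETH fails.

For $P=\mathbf{3+1}$, both claims hold on Eulerian graphs of maximum degree four.

All edges in this section have weight one. Our reductions share three gadgets.

*Frames.* Let $T,U$ be disjoint vertex sets with $|T|$ even. To build the frame $\operatorname{Fr}(T,U)$, take a cycle on $U$ and on new vertices, with no two vertices of $U$ adjacent. Split $T$ into pairs. Join both vertices of each pair to a new vertex of the cycle, using a different one for each pair.

A frame is a connected $T$-join of size $O(|T|+|U|)$. Vertices of $T$ have degree one in it, and new vertices have degree at most four. Each of its edges has a new end vertex. Different frames use different new vertices.

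*Gates.* Each reduction has three vertices $g_0,g_1,g_2$ of degree two, called gates. Suppose that the edges at a gate lie in classes $K\prec K'$ and that a feasible walk traverses each of these edges once. Then the walk either starts and ends at the gate or *passes* it: the $K$-edge is immediately followed by the $K'$-edge. It cannot pass two gates with the same classes $K\prec K'$, since the $K'$-edge of the earlier gate would precede the $K$-edge of the later one.

*Variable cycles.* Given a formula, create a *literal edge* $p_oq_o$ for each literal occurrence $o$. Arrange the occurrences of each variable cyclically. If $o'$ follows $o$, then join $q_o$ to $p_{o'}$ by a path. It has two new inner vertices if $o$ and $o'$ have the same sign, and one otherwise. We call these inner vertices *spacers*.

The number of sign changes is even. So each variable gets a cycle with an even number of spacers, and hence of even length. One of its two perfect matchings contains all its positive literal edges, and the other contains all its negative ones. Every non-literal edge of the cycle is incident to a spacer.

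### 3.1. The order 3+1

The chain will force a partition of the incomparable class into three joins. Two of them compete for literal edges, much like the commodities in the reduction of Even, Itai, and Shamir [5].

We assume that the incidence graph of the formula is connected. To ensure this for variables $x_1,x_2,\dots$, add the clauses $x_i\vee x_{i+1}\vee y_i$ with fresh variables $y_i$. This keeps the size linear, does not change the minimum number of violated clauses, and adds at most two occurrences per variable.

**Construction 3.2.** Start with the variable cycles. For each clause $C$, add vertices $c_C,c'_C$. For each occurrence $o$ in $C$, add paths $(c_C,r_o,p_o)$ and $(c'_C,r'_o,q_o)$ with new vertices $r_o,r'_o$. Call the resulting connected graph $H$.

Let $T_1$ consist of all $r_o$ and $r'_o$, let $T_2$ consist of all spacers, and let $T_3:=V(H)$. These sets have even size. The classes are
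$$E_i:=\operatorname{Fr}(T_i\cup\{g_{i-1},g_{i\bmod 3}\},\emptyset)\quad (i=1,2,3)$$
with $E_1\prec E_2\prec E_3$, and the incomparable class $E(H)$.

The constructed graph has linear size, and all its degrees are two or four.

**Proposition 3.3.** If the formula is satisfiable, then there is a feasible walk of weight $|E|$. If there is a feasible walk of weight $|E|+\delta$ and each variable occurs at most $\Delta$ times, then some assignment violates at most $2\delta\Delta$ clauses.

*Proof.* Given a satisfying assignment, choose one true occurrence in each clause. Color the edges of $H$ as follows.

| Occurrence $o$ | $p_oq_o$ | The two adjacent cycle edges | $p_or_o,\ q_or'_o$ | $r_oc_C,\ r'_oc'_C$ |
|---|---|---|---|---|
| false | 2 | 2 | 3 | 1 |
| chosen | 1 | 3 | 1 | 3 |
| true, not chosen | 3 | 3 | 3 | 1 |

An edge between two spacers gets the color in $\{2,3\}$ that its two adjacent edges do not have.

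The set $M_i$ of edges of color $i$ is a $T_i$-join, and each of its components meets $T_i$. Thus $E_i\cup M_i$ is connected and has an Euler trail $W_i$ from $g_{i-1}$ to $g_{i\bmod 3}$. The walk $W_1W_2W_3$ is feasible and has weight $|E|$.

Conversely, write a feasible walk of weight $|E|+\delta$ as $W_1W_2W_3$, cutting it when $E_1$ is completed and when $E_2$ is completed. Give an edge color $i$ if its first traversal lies in $W_i$. All edges of $E_i$ get color $i$.

Call a vertex *clean* if it is not an end of any $W_i$ and none of its edges is repeated. At a clean vertex, every color appears an even number of times. At most $2\delta+3$ vertices are not clean, and the three gates are among them. So all but at most $2\delta$ vertices of $H$ are clean. A clean vertex of $H$ has an odd number of $H$-edges of color $i$ if and only if it lies in $T_i$.

Call a variable *intact* if all vertices of its cycle, and $r_o,r'_o$ for all its occurrences $o$, are clean. Consider an intact variable. The colors 2 and 3 alternate along each path between consecutive literal edges. The edges $p_or_o$ and $q_or'_o$ have color 1 or 3. By the parity of color 2 at $p_o$ and $q_o$, the edge $p_oq_o$ and its two adjacent cycle edges either all have color 2 or all avoid it. By the lengths of the connecting paths, we can therefore give the variable a value under which exactly its false literal edges have color 2. Set the remaining variables arbitrarily.

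Let $C$ be a clause such that $c_C$ is clean and all variables of $C$ are intact. Some edge $c_Cr_o$ has color 3, so $r_op_o$ has color 1. A second $H$-edge at $p_o$ must have color 1, and this can only be $p_oq_o$. Hence $o$ is true and $C$ is satisfied. Each vertex of $H$ that is not clean excludes at most $\Delta$ clauses from this argument. ∎

For $\delta=0$, this yields NP-hardness and the ETH bound for $\mathbf{3+1}$. For the formulas of [6] with $\mu$ clauses, we have $\Delta\le7$ and $|E|=O(\mu)$. It is thus NP-hard to distinguish optimum $|E|$ from optimum at least $|E|+\gamma\mu/14$, which gives hardness of approximation.

### 3.2. The orders 2+2 and N

We reduce from Hamiltonian Cycle in connected cubic graphs, which is NP-hard [8].

**Construction 3.4.** Let $H$ be a connected cubic graph on $v_1,\dots,v_\nu$. Note that $\nu$ is even. With new vertices $p_i,q_i$, define the classes
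$$\begin{aligned}
A&:=\operatorname{Fr}(\{g_0,g_1,q_1,\dots,q_\nu,p_2,\dots,p_{\nu+1}\},\emptyset),\\
B&:=E(H)\cup\{v_ip_i,v_iq_i\mid 1\le i\le\nu\}\cup\{v_1g_0,v_1g_1,v_1p_{\nu+1}\},\\
C&:=\text{the path }(p_1,q_1,p_2,q_2,\dots,p_\nu,q_\nu,p_{\nu+1},g_2),\\
D&:=\operatorname{Fr}(\{g_2,v_2,\dots,v_\nu\},\{v_1\}).
\end{aligned}$$
Put $A\prec B$ and $C\prec D$. For the order $\mathbf N$, also put $A\prec D$.

**Proposition 3.5.** For either order, there is a feasible walk of weight $|E|$ if and only if $H$ is Hamiltonian.

*Proof.* Suppose that $H$ is Hamiltonian. Let $W_1$ be an Euler trail of $A\cup\{q_ip_{i+1}\mid 1\le i\le\nu\}$ from $g_0$ to $g_1$. Let $W_2$ go from $g_1$ to $v_1$, follow the Hamiltonian cycle while traversing each triangle $v_ip_iq_i$, and end with $(v_1,p_{\nu+1},g_2)$. The remaining edges are $D$, a perfect matching of $H$, and $v_1g_0$. They have an Euler trail $W_3$ from $g_2$ to $g_0$. The walk $W_1W_2W_3$ is feasible for both orders.

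Conversely, a feasible walk of weight $|E|$ cannot pass both $g_0$ and $g_1$. So it starts at one of them, and it passes the other one, say $g$, as well as $g_2$. Its prefix $W_1$ up to $g$ contains all of $A$ and nothing of $B$, and it is a $\{g_0,g_1\}$-join.

Parity at $p_1$ shows that $p_1q_1$ is not on $W_1$. Parity at $q_1,p_2,q_2,\dots$, in this order, then shows that the $C$-edges on $W_1$ are exactly the edges $q_ip_{i+1}$. In particular, $g_2$ is passed after $g$.

The subwalk $W_2$ from $g$ to $g_2$ contains all other $C$-edges and nothing of $A\cup D$. By parity, its edges are those of the path $(g,v_1,p_{\nu+1},g_2)$, of all triangles $v_ip_iq_i$, and of a balanced subgraph of $H$. Since $W_2$ is connected, this subgraph is connected and spans $H$. Since $H$ is cubic, it is a Hamiltonian cycle. ∎

### 3.3. The orders V+1 and Λ*

Here we borrow from [1] the idea of encoding an assignment by a perfect matching of repeated edges.

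**Construction 3.6.** Take the variable cycles of a formula with clauses $C_1,\dots,C_\mu$, and let $Z$ be their vertex set. Define the following connected edge sets.

- $X$ consists of a new path $(u_0,\dots,u_\mu)$ and the edges $u_{j-1}p_o$ and $u_jq_o$ for all $j$ and all occurrences $o$ in $C_j$.
- $L$ is the path $(g_1,u_0,g_2)$.
- $R$ is a triangle on $u_\mu$ and two new vertices.
- $A_1$ consists of the variable cycles and $\operatorname{Fr}(\{g_0,g_1\},Z)$.
- $A_2:=\operatorname{Fr}(T,(V(X)\cup Z)\setminus T)$, where $T:=\{g_0,g_2\}\cup(\operatorname{odd}(X)\triangle Z)$.

For $\mathbf{V+1}$, the classes are $A_1\cup A_2$, $L$, $R$, and $X$, where $A_1\cup A_2$ precedes $L$ and $R$. For $\mathbf\Lambda^*$, all five sets are classes, $A_1$ is the least class, and $L,R\prec A_2$.

By construction, $\operatorname{odd}(E)=Z$. Only edges of variable cycles have both ends in $Z$.

**Proposition 3.7.** For either order, there is a feasible walk of weight at most $|E|+|Z|/2$ if and only if the formula is satisfiable.

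*Proof.* Given a satisfying assignment, let $M$ be a copy of the perfect matching of the variable cycles that contains exactly the true literal edges. Then $E\uplus M$ is balanced.

Let $W_1$ be an Euler trail of $A_1$ from $g_0$ to $g_1$. Let $W_2$ follow $(g_1,u_0,\dots,u_\mu)$ and traverse $R$. For $j=\mu,\dots,1$, it then follows $(u_j,q_o,p_o,u_{j-1})$ for a true occurrence $o$ in $C_j$, using the copy of $q_op_o$ in $M$. It ends with $u_0g_2$.

The remaining edges of $E\uplus M$ are connected, because $A_2$ touches all of $V(X)\cup Z$. They have an Euler trail $W_3$ from $g_2$ to $g_0$. Now $W_1W_2W_3$ is feasible for $\mathbf\Lambda^*$, and $W_3W_1W_2$ is feasible for $\mathbf{V+1}$.

Conversely, consider a feasible walk within the weight bound. Its repeated traversals form a $Z$-join $M$ with at most $|Z|/2$ edges. So $M$ is a perfect matching of the variable cycles. Choose an assignment that makes all literal edges in $M$ true.

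We claim that some subwalk $W'$ between $g_1$ and $g_2$ contains $R$ but no first traversal of an edge of $A_1\cup A_2$.

- For $\mathbf{V+1}$, the walk cannot pass both $g_1$ and $g_2$, so it starts at one and passes the other. Take the suffix after that passage.
- For $\mathbf\Lambda^*$, the walk cannot pass $g_0$, since $L$ must be traversed between the two edges at $g_0$. So it starts at $g_0$ and passes first $g_1$ and then $g_2$. Take the subwalk between these passages.

Thus, $W'$ is a trail in $F:=X\uplus L\uplus R\uplus M$ that visits $u_\mu$. Each non-literal edge of $M$ ends in a spacer, which has degree one in $F$. If $M$ contained no literal edge of some clause $C_j$, then the edge $u_{j-1}u_j$ would separate $g_1$ and $g_2$ from $u_\mu$ in $F$. The trail $W'$ would have to use it twice. Hence all clauses are satisfied. ∎

### 3.4. Larger orders

*Proof of Theorem 3.1.* It remains to pass from one of the five orders to an order $P$ containing it.

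Each walk that we built for a yes-instance has three consecutive parts whose ends are fixed gates. Moreover, each class $K$ has a fixed index $d(K)\in\{1,2,3\}$ such that, by the end of part $d(K)$, the class $K$ is completed and none of its successors has been used.

For each additional class $Q$ of $P$, let $j(Q)$ be the maximum of $d(K)$ over the original classes $K\prec Q$, or zero if there are none. Let $Q$ be a triangle on two new vertices and the gate at which part $j(Q)$ ends. For $j(Q)=0$, use the starting gate.

In a yes-instance, insert each triangle at that moment of the walk, breaking ties by a linear extension of $P$. By transitivity, the resulting walk is feasible. Conversely, deleting all traversals of the triangles from a feasible walk leaves a feasible walk for the original instance and saves at least three edges per triangle. So the reductions and their additive gaps persist, while the instances grow by only a constant. ∎

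## 4. A polynomial-time algorithm for three classes

**Theorem 4.1.** HCPP(c) with at most three classes is solvable in polynomial time.

The main case has classes $A\prec B$ and an incomparable class $X$. We first show when an Euler trail can be made to traverse $A$ before $B$. We then express the required conditions as a $T$-join problem. Both steps are stated in the generality needed in Section 5.

### 4.1. Ordering an Euler trail

Let $F=A\uplus N\uplus B$ be a connected multigraph in which $A$ and $B$ are nonempty and connected. Let $s,t\in V(F)$ satisfy $\operatorname{odd}(F)=\langle s,t\rangle$.

**Definition 4.2.** An *ordered trail* is an Euler trail of $F$ from $s$ to $t$ that traverses all of $A$ before any edge of $B$.

A *split at $z$* is a partition $N=N_1\uplus N_2$ with $\operatorname{odd}(A\uplus N_1)=\langle s,z\rangle$, or equivalently, with $\operatorname{odd}(B\uplus N_2)=\langle z,t\rangle$.

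An *obstruction* in a connected graph $K$ is a bridge such that one side contains $s$ and $V(B)\cap V(K)$, and the other side contains $t$ and $V(A)\cap V(K)$.

In particular, $K$ can have an obstruction only if $s$ and $t$ are distinct vertices of $K$.

**Lemma 4.3.** Suppose that a split at $z$ is given, and let $K$ be the component of $(V(F),N)$ containing $z$. If $K$ meets both $V(A)$ and $V(B)$ and has no obstruction, then an ordered trail exists and can be found in polynomial time.

*Proof.* For a split at a vertex $y$, let $Z_A$ be the component of $A\uplus N_1$ containing $A$. Call the split *$A$-good* if $Z_A$ contains $s$. By (F1), this is equivalent to $Z_A$ containing $y$. If the split is not $A$-good, then $Z_A$ is balanced. Define $Z_B$ and *$B$-good* in the same way, using $B\uplus N_2$ and $t$.

It suffices to find a split that is both $A$-good and $B$-good. Indeed, we can then concatenate an Euler trail of $Z_A$ from $s$ to $y$ with one of $Z_B$ from $y$ to $t$. The unused edges lie in $N$ and are balanced. Since $F$ is connected, each of their components touches the trail and can be inserted as a closed trail.

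*Step 1: moving the split.* Given a split at $y$ and an edge $e=yy'\in N$, moving $e$ to the other part yields a split at $y'$. In this way, move the given split to a vertex of $V(A)$, and from there along a path in $K$ to a vertex of $V(B)$. The first split on this path is $A$-good and the last is $B$-good.

Assume that none of these splits has both properties. Then there is an edge $e=yy'$ of the path such that the split at $y$ is $A$-good, and hence not $B$-good, while the split at $y'$ is not $A$-good.

Take $Z_B$ from the split at $y$ and $Z_A$ from the split at $y'$. Both are balanced. They avoid $y$ and $y'$, respectively, so neither contains $e$. The two splits agree outside $e$, so $Z_A$ and $Z_B$ are edge-disjoint. Let $N_A$ and $N_B$ be their edges in $N$. We obtain a partition
$$N=N_A\uplus N_B\uplus N_0,\qquad \operatorname{odd}(N_A)=\operatorname{odd}(A),\quad \operatorname{odd}(N_B)=\operatorname{odd}(B),\quad \operatorname{odd}(N_0)=\langle s,t\rangle. \tag{1}$$
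For the split at $y$, the set $N_1\triangle N_A$ is an $\langle s,y\rangle$-join. Hence $s$ lies in $K$, and by (1), so does $t$.

*Step 2: covering $K$ by pieces.* Consider the spanning subgraphs of $K$ formed by the edges of $N_A$, $N_B$, and $N_0$. An *$A$-piece* is a component of the first that meets $V(A)$. A *$B$-piece* is a component of the second that meets $V(B)$. The *main piece* is the component of the third that contains $s$ and $t$. Pieces may be single vertices.

By (1), all other components of these subgraphs are balanced. If any of them have edges, then one with edges touches a piece, because $K$ is connected. Move its edges to the part of (1) to which that piece belongs. This preserves (1) and increases the number of edges in pieces. So we may assume that every edge of $K$ lies in a piece.

*Case 1: some $A$-piece meets a $B$-piece.* In the union of all $A$- and $B$-pieces, take the component containing these two. It meets the main piece, since $K$ is connected. Pieces of the same type are vertex-disjoint. Hence some $A$- or $B$-piece $L$ contains both a vertex $x$ of the main piece and a vertex $y$ of a piece of the opposite type. By the symmetry between $(s,A)$ and $(t,B)$, assume that $L$ is an $A$-piece.

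Each side of a bridge of $L$ contains an odd-degree vertex of $L$, which lies in $V(A)$. By (F3), $L$ therefore contains an $x$-$y$-path $Q$ and a path from $x$ to $V(A)$ that is edge-disjoint from $Q$. Let $R$ be an $s$-$x$-path in the main piece. Then
$$N_1:=R\uplus(N_A\setminus Q)$$
defines a split at $y$. It is $A$-good because $N_1$ connects $s$ to $V(A)$ via $x$. It is $B$-good because $y$ lies in a $B$-piece and $N_B\subseteq N_2$.

*Case 2: all $A$- and $B$-pieces are pairwise vertex-disjoint.* Then each of them meets the main piece. Let $U_A$ and $U_B$ be the nonempty sets of vertices of the main piece that lie in $A$-pieces and in $B$-pieces, respectively.

By parity, every bridge of the main piece separates $s$ from $t$. Number these bridges from $s$ to $t$, and let the *level* of a vertex be the number of them that separate it from $s$. The $i$-th bridge separates the levels below $i$ from the others. Choose $u\in U_A$ of minimum level and $v\in U_B$ of maximum level.

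Suppose that $u$ has a higher level than $v$. Then one bridge of the main piece separates $\{s\}\cup U_B$ from $\{t\}\cup U_A$. Each other piece is attached to only one side, and these pieces are pairwise disjoint. So this bridge is an obstruction in $K$, a contradiction.

Hence no edge of the main piece separates $u$ from $\{s,v\}$. By (F3), the main piece contains edge-disjoint paths $R$ from $u$ to $s$ and $Q$ from $u$ to $v$. Now $N_1:=N_A\uplus R\uplus Q$ defines a split at $v$. It is $A$-good because $u$ lies in an $A$-piece, and $B$-good because $v$ lies in a $B$-piece.

All steps can be carried out in polynomial time. ∎

### 4.2. Reduction to T-joins

Let $A,B,X'$ be edge multisets on a vertex set $V'$, and let $s,t,z\in V'$. We want to choose additional edges $J_1\subseteq S_1$ and $J_2\subseteq S_2$ from given candidate multisets so that

**(P1)** $\operatorname{odd}(A\uplus B\uplus X'\uplus J_1\uplus J_2)=\langle s,t\rangle$, and

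**(P2)** each component of $(V',X')$ contains an even number of vertices of $\operatorname{odd}(A\uplus J_1)\triangle\langle s,z\rangle$.

By (F2), condition (P2) holds if and only if
$$\operatorname{odd}(A\uplus J_1\uplus X_1)=\langle s,z\rangle\quad\text{for some }X_1\subseteq X'. \tag{2}$$

**Construction 4.4.** The multigraph $\Gamma$ has one vertex $v^1=v^2$ for each $v\in V(X')$, and two vertices $v^1\ne v^2$ for each other $v\in V'$. For $i\in\{1,2\}$ and each $uv\in S_i$, it has an edge $u^iv^i$ of the same weight. Put
$$T_0:=\operatorname{odd}(A\uplus B\uplus X')\triangle\langle s,t\rangle,\qquad T_1:=\operatorname{odd}(A)\triangle\langle s,z\rangle,\qquad T_2:=T_0\triangle T_1.$$
The set $T$ consists of $v^1$ for all $v\in V(X')\cap T_0$, and of $v^i$ for $i\in\{1,2\}$ and all $v\in T_i\setminus V(X')$.

Comparing degree parities at each vertex gives the following.

**Observation 4.5.** The edges $J_1\uplus J_2$ form a $T$-join in $\Gamma$ if and only if (P1) holds and (P2) holds for all edgeless components.

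*Proof of Theorem 4.1.* Suppose that no block contains a comparable pair. Merging each block into one class then gives an equivalent instance with a linear order and at most three components per class. Linearly ordered instances with a bounded number of components per class are solvable in polynomial time [1, Theorem 6.1].

Otherwise, the classes are $A\prec B$ and an incomparable class $X$. Try all pairs $s,z\in V$ such that the component of $z$ in $(V,X)$ meets both $V(A)$ and $V(B)$. For each pair, compute a minimum-weight $T$-join in Construction 4.4, if one exists, with
$$V'=V,\quad t=s,\quad X'=X,\quad S_1=A\cup X,\quad S_2=E.$$
This takes $O(n^5)$ time in total. Let $J_1\uplus J_2$ be the lightest join found.

The vertex set in (P2) has even size, and only one component of $(V,X)$ has edges. So (P2) holds for that component as well. Apply Lemma 4.3 to $F:=E\uplus J_1\uplus J_2$, counting the additional copies of $B$-edges as part of $B$, and letting $N$ consist of $X$ and all other additional copies. By (2), there is a split at $z$. There is no obstruction, since $s=t$. We obtain a feasible walk of weight $\omega(E)+\omega(J_1\uplus J_2)$.

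To prove optimality, consider an optimal walk with start vertex $s$. Cut it just before its first $B$-edge, at a vertex $z$. Between its last visit to $V(A)$ up to the cut and the cut itself, the walk uses only $X$-edges. Thus, the algorithm tries the pair $s,z$. The repeated traversals before and after the cut satisfy (P1) and (2). Reducing their multiplicities modulo two gives a $T$-join of no greater weight. ∎

## 5. A randomized algorithm and a dichotomy for HCPP(c)

The next theorem allows any number of classes.

**Theorem 5.1.** Fix $w\in\mathbb N$. On orders of width at most $w$ in which each block contains at most one comparable pair, HCPP(c) is solvable in time polynomial in $n$ and $\omega_{\max}$, with error probability at most $2^{-n}$.

**Corollary 5.2.** Let $P$ be a fixed order whose first block does not contain $\mathbf{\Lambda+1}$. This includes all orders of width at most two and all orders with a least class.

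(i) If some block contains at least two comparable pairs, then HCPP(c, $P$) is NP-hard with unit weights.

(ii) Otherwise, it is solvable in randomized polynomial time for polynomially bounded weights.

*Proof.* Part (ii) follows from Theorem 5.1. For (i), consider a block with at least two comparable pairs. If it contains $\mathbf N$, then Theorem 3.1 applies. Otherwise, its comparability graph has no induced four-vertex path. Such a graph is disconnected or has a disconnected complement [15]. For a block, the former must hold.

If two components of the comparability graph have edges, then the block contains $\mathbf{2+2}$. If not, one component has a connected induced subgraph on three classes. Together with a class from another component, they form $\mathbf{3+1}$, $\mathbf{V+1}$, or $\mathbf{\Lambda+1}$. In the last case, the block is not the first one, so $P$ contains $\mathbf\Lambda^*$. Theorem 3.1 applies in every case. ∎

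The rest of this section proves Theorem 5.1.

### 5.1. Reduction to a single block

For a block and vertices $s,t$, the *block problem* asks for a minimum-weight $s$-$t$-walk that traverses all edges of the block and respects the order within it. The walk may also use edges of earlier blocks, but none of later blocks.

Cutting a feasible walk whenever a block other than the last is completed gives one such walk per block. Conversely, concatenating such walks to a closed walk gives a feasible solution. Once all $O(mn^2)$ block problems are solved, an optimal solution can thus be found by shortest-path computations in a layered graph, as in [3] and [1, Section 4].

For a block without comparable pairs, the block problem is an $s$-$t$ Rural Postman Path Problem whose required edges form at most $w$ components. For fixed $w$, this is solvable in polynomial time [1, proof of Theorem 6.1].

Now let $A\prec B$ be the only comparable pair of the block. Let $X$ be the union of its other classes, which has at most $w$ components. Let $D$ be the union of all earlier blocks, and put
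$$V':=V(A\cup B\cup X)\cup\{s,t\}.$$
For distinct $u,v\in V'$ that are connected in $A\cup X\cup D$, the *link* $uv$ is a new edge representing a shortest such path. Its weight is the weight of that path. Note that the path may be used at any time within the block.

### 5.2. Guessing connections

As in algorithms for the Rural Postman Problem with few components [2, 7], we enumerate a bounded number of connecting paths.

**Definition 5.3.** A *guess* consists of a vertex $z\in V'$ and a multiset $Y$ of at most $2w+8$ links such that $X':=X\uplus Y$ satisfies the following.

**(G1)** The multigraph $(V',A\uplus B\uplus X')$ is connected.

**(G2)** In $(V',X')$, the component of $s$ meets $V(A)$, the component of $t$ meets $V(B)$, and the component $K_0$ of $z$ meets both.

Fix a guess. The obstructions in $K_0$ all separate $s$ from $t$, so we can number them $e_1,\dots,e_h$ from $s$ to $t$. Their number $h$ may be zero, and it may be large. If $h\ge1$, then deleting them splits $K_0$ into vertex sets $V_0,\dots,V_h$, where $e_i$ joins $V_{i-1}$ to $V_i$ and
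$$\{s\}\cup(V(B)\cap V(K_0))\subseteq V_0,\qquad \{t\}\cup(V(A)\cap V(K_0))\subseteq V_h. \tag{3}$$

Write $V_{<i}:=V_0\cup\dots\cup V_{i-1}$ and $V_{\ge i}:=V_i\cup\dots\cup V_h$. A link *covers* $e_i$ if it joins $V_{<i}$ to $V_{\ge i}\cup V(A)$, or joins $V_{\ge i}$ to $V(B)$. A link is *forbidden* if it joins $V_1\cup\dots\cup V_{h-1}$ to a vertex outside $V(K_0)\cup V(A)\cup V(B)$.

Let $S_1$ contain two copies of each link that is not forbidden. Let $S_2$ contain two copies of each such link and of each $B$-edge. A *completion* is a pair $J_1\subseteq S_1$, $J_2\subseteq S_2$ that satisfies (P1), (P2), and

**(P3)** each $e_i$ is covered by a link in $J_1\uplus J_2$.

Its *value* is the weight of $F:=A\uplus B\uplus X'\uplus J_1\uplus J_2$.

**Lemma 5.4.**

(i) Any completion can be turned, in polynomial time, into a feasible walk for the block problem whose weight is the value of the completion.

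(ii) If the block problem is feasible, then some guess has a completion whose value is at most the optimum.

*Proof.* (i) We apply Lemma 4.3 to $F$, counting the additional $B$-edges as part of $B$, and letting $N$ consist of $X$ and all links in $F$. By (G1), $F$ is connected. By (2), it has a split at $z$. The component $K$ of $z$ in $(V',N)$ contains $K_0$, so it meets $V(A)$ and $V(B)$.

Suppose that $K$ has an obstruction $e$. By (G2), the components of $z$, $s$, and $t$ in $(V',X')$ each meet both sides of $e$. So they all contain $e$ and equal $K_0$. Hence $e=e_i$ for some $i$. A link in $J_1\uplus J_2$ that covers $e_i$ is another edge of $K$ joining the two sides of $e$, a contradiction.

So $F$ has an ordered trail. Replacing its links by their paths gives the desired walk.

(ii) In an optimal walk, keep the first traversals of the edges of $A\cup X$ and all traversals of $B$-edges. Replace each maximal subwalk of other traversals by a link, or drop it if it is closed. The resulting trail $W$ is no heavier, has vertex set $V'$, and has no two consecutive links.

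Let $W_s$ be the part of $W$ before its first $A$-edge, $W_z$ the part between its last $A$-edge and its first $B$-edge, and $W_t$ the part after its last $B$-edge. These parts consist of $X$-edges and links. Let $z$ be the first vertex of $W_z$. Build $Y$ from links of $W$ in three rounds.

1. Take each link that is the first or last edge of $W_s$, $W_z$, or $W_t$. These are at most six links.
2. While a link of $W$ joins vertices of $V(X)$ in different components of $X\uplus Y$, take it. This happens at most $w-1$ times.
3. Take further links until (G1) holds. At most $w+3$ are needed, since $(V',A\cup B\cup X)$ has at most $w+4$ components.

Every link of $W_s$, $W_z$, or $W_t$ that is not taken in round 1 has both ends in $V(X)$. By round 2, the vertices of each of these three walks therefore lie in a single component of $(V',X')$. This proves (G2). By (3), a forbidden link has both ends in $V(X)$, and they lie in different components of $X'$. So $W$ has no forbidden link, again by round 2.

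Let $J_1$ consist of the links of $W$ that come before $W_z$ and were not taken into $Y$. Let $J_2$ consist of the other links not taken into $Y$ and of the repeated $B$-edges. The trail $W$ witnesses (P1). Its prefix before $W_z$ witnesses (2), and hence (P2).

For (P3), consider $e_i$. Both $W_s$ and $W_t$ stay within $V(K_0)$, and by (3), both lead from $V_0$ to $V_h$. So each has an edge between $V_{<i}$ and $V_{\ge i}$. The two walks are edge-disjoint, and $e_i$ is the only such edge of $X'$. Hence some link in $J_1\uplus J_2$ covers $e_i$.

Finally, while $J_1$ or $J_2$ contains at least three copies of an edge, delete two of them. This preserves (P1)–(P3). ∎

### 5.3. Finding a best completion

We use the classical connection between matchings and determinants [16]. Gutin, Wahlström, and Yeo [10] used algebraic methods of this kind for the Rural Postman Problem. Our additional task is to enforce the unboundedly many conditions in (P3).

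**Lemma 5.5.** Fix $w$. Given a guess and $\eta>0$, one can find a minimum-value completion, or report that none exists, with error probability at most $\eta$ in time polynomial in $n$, $\omega_{\max}$, and $\log(1/\eta)$.

*Proof.* Take $\Gamma$ and $T$ from Construction 4.4. Let $C_i\subseteq E(\Gamma)$ be the set of link copies that cover $e_i$. By Observation 4.5, we seek a lightest $T$-join that meets every $C_i$ and satisfies (P2) for the $c=O(w)$ components of $(V',X')$ that have edges.

*Step 1: encoding the weight and (P2).* For $e\in S_1$, let $\ell_j(e)$ be its number of ends in the $j$-th of these components. For $e\in S_2$, let $\ell_j(e):=0$. With $\beta:=2|E(\Gamma)|+1$, put
$$\phi(e):=\omega(e)\beta^c+\sum_{j=1}^c\ell_j(e)\beta^{j-1}.$$
For $J\subseteq E(\Gamma)$, the number $\phi(J):=\sum_{e\in J}\phi(e)$ determines $\omega(J)$ and all sums $\sum_{e\in J}\ell_j(e)$. Hence it determines whether (P2) holds for these components. It is bounded by a polynomial in $n$ and $\omega_{\max}$.

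*Step 2: from joins to matchings.* Build a graph $\widehat\Gamma$ by replacing each vertex $v$ of $\Gamma$ by a clique with one node for each incident edge. If necessary, add one more node so that the clique has odd size exactly when $v\in T$. Each edge of $\Gamma$ now joins its two corresponding nodes. A set $J\subseteq E(\Gamma)$ extends by clique edges to a perfect matching if and only if it is a $T$-join. Put $\phi(f):=0$ for clique edges $f$.

For a subgraph $H$ of $\widehat\Gamma$, define the polynomial
$$\operatorname{pm}(H):=\sum_{M\text{ perfect matching of }H}\lambda^{\phi(M)}\prod_{f\in M}\xi_f$$
in the variables $\lambda$ and $\xi_f$ over a field of characteristic two. Let
$$p:=\sum_{I\subseteq\{1,\dots,h\}}\operatorname{pm}\Bigl(\widehat\Gamma-\bigcup_{i\in I}C_i\Bigr).$$
A perfect matching that misses exactly $b$ of the sets $C_i$ is counted $2^b$ times. So the monomials of $p$ correspond one-to-one to the perfect matchings that meet every $C_i$.

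*Step 3: factoring the summands.* For $1\le i\le j\le h$, let $U_{ij}$ consist of the nodes that replace vertices of $V_i\cup\dots\cup V_{j-1}$. In particular, $U_{ii}=\emptyset$. Define
$$\operatorname{in}(i,j):=\operatorname{pm}(\widehat\Gamma[U_{ij}]),\qquad \operatorname{out}(i,j):=\operatorname{pm}(\widehat\Gamma-U_{ij}-C_i-C_j).$$
We claim that, for $I=\{i_1<\dots<i_k\}$ with $k\ge1$,
$$\operatorname{pm}\Bigl(\widehat\Gamma-\bigcup_{i\in I}C_i\Bigr)=\operatorname{out}(i_1,i_k)\prod_{b=1}^{k-1}\operatorname{in}(i_b,i_{b+1}). \tag{4}$$

Let $i<j$ be consecutive in $I$, and consider an edge of $\Gamma$ with an end in $V_a$, where $i\le a<j$. By (3), it is a link. If its other end lies in some $V_{a'}$, then it covers exactly the obstructions between $V_a$ and $V_{a'}$. Otherwise, since it is not forbidden, its other end lies in $V(A)$ or $V(B)$, and it covers $e_j$ or $e_i$, respectively. So the edge survives the deletion if and only if both of its nodes lie in $U_{ij}$.

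Now consider an edge with no node in $U_{i_1i_k}$ that covers some $e_i$ with $i\in I$. If it joins $V_{<i}$ to $V_{\ge i}\cup V(A)$, then it also covers $e_{i_1}$. If it joins $V_{\ge i}$ to $V(B)$, then it also covers $e_{i_k}$.

Thus, the graph on the left of (4) is the disjoint union of the graphs on the right, which proves (4). Summing over $I$ gives
$$p=\operatorname{pm}(\widehat\Gamma)+\sum_{1\le i\le j\le h}\operatorname{out}(i,j)\,\pi(i,j), \tag{5}$$
where $\pi(i,i):=1$ and $\pi(i,j):=\sum_{a=i}^{j-1}\pi(i,a)\operatorname{in}(a,j)$ for $i<j$.

*Step 4: evaluation.* In characteristic two, $\operatorname{pm}(H)$ is the Pfaffian of the adjacency matrix of $H$ with entries $\xi_f\lambda^{\phi(f)}$. Over the field with $2^q$ elements, its value is the unique square root of the determinant. By (5), we can therefore evaluate $p$ in polynomial time.

Choose $2^q$ larger than $\phi(E(\Gamma))$, which bounds the degree in $\lambda$. Substitute independent uniform field elements for the $\xi_f$ and interpolate in $\lambda$. Each coefficient of a power of $\lambda$ is a polynomial in the $\xi_f$ of degree at most $|V(\widehat\Gamma)|$. If it is nonzero, then it vanishes under the substitution with probability at most $|V(\widehat\Gamma)|/2^q$ [14].

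Among the exponents that satisfy (P2), choose the smallest one with a nonzero coefficient. If there is none, report that no completion exists. Otherwise, go through the variables $\xi_f$, and permanently set each one to zero if a fresh random test shows that this coefficient stays nonzero. If no test errs, the remaining variables form a perfect matching whose edges in $\Gamma$ are a minimum-value completion.

There are polynomially many tests. By the union bound, a suitable $q=O(\log(n(\omega_{\max}+1)/\eta))$ gives error probability at most $\eta$. ∎

*Proof of Theorem 5.1.* Each block problem with a comparable pair has $n^{O(w)}$ guesses. Apply Lemma 5.5 to all of them, with $\eta$ equal to $2^{-n}$ divided by the total number of calls. With probability at least $1-2^{-n}$, all calls are correct. By Lemma 5.4, we then obtain optimal solutions to all feasible block problems. Section 5.1 combines them into an optimal solution to the instance. ∎

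## 6. Conclusion

HCPP(c) becomes NP-hard at exactly four classes, unless P = NP. We leave two questions open.

First, our classification of fixed orders is not complete. It omits the orders whose first block consists of at least two pairwise incomparable classes with one common successor, together with at least one class incomparable to all others in the block, and whose later blocks each contain at most one comparable pair. The only such order on four classes is $\mathbf{\Lambda+1}$. Is it tractable? By Theorem 3.1, adding a least class makes it hard.

Second, Theorem 5.1 uses randomization and is only pseudopolynomial in the weights, whereas Theorem 4.1 has neither restriction. Can they be removed, at least for orders of width two?
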